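# ROSE: Robust Orthogonalized Semiparametric Ellipsoids for Bandits with Unbounded Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

In recommendation and mobile health, the reward of an action is often a linear effect added to an erratic baseline. For this semiparametric model, the GBOSE algorithm of Chowdhury et al. (2023) has regret $O(d\sqrt T\log T)$, provided that the baseline and the noise have a known bound. We remove this proviso and sharpen the bound. Our algorithm needs no boundedness, moment, symmetry or centering condition on the disturbance. Its regret adapts to the unknown, adversarially chosen scale of every round, where scale may mean either the realized magnitude or a conditional quantile. Cauchy noise costs no more than Gaussian noise in order, and an outlier of any size costs $O(1)$. Under the original assumptions, the regret is $O(d\sqrt{T\log(e+T/d^2)})$ at fixed confidence once $d\ge\log\log T$. In that range of $d$, with the number of arms unrestricted, the general bound is optimal for every nonincreasing sequence of scales, up to a constant factor and an additive $O(d^2)$. The running time is linear in the number of arms.

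## 1 Introduction

A service that recommends articles or sends health reminders learns from responses that it only partly controls. A user's engagement depends on what was shown, but it may depend far more on the day's events. Such events are hard to model, and it is just as hard to say in advance how large their effect can be.

Contextual bandits formalize this task. In each round the learner sees a feature vector for each arm, chooses an arm and observes its reward. Parametric algorithms exploit a linear reward model (Auer, 2002; Chu et al., 2011). Agnostic algorithms avoid that assumption by searching over a policy class (Agarwal et al., 2014).

The semiparametric model lies between the two: it adds an arbitrary action-independent confounder to a linear reward (Greenewald et al., 2017; Krishnamurthy et al., 2018). For adaptively chosen contexts, the best published guarantee that we know is $O(d\sqrt T\log(T/\delta))$. It is attained by BOSE (Krishnamurthy et al., 2018) and, with an explicit sampling rule, by GBOSE (Chowdhury et al., 2023, Theorem 8). These methods need a bound on the confounder and pay for that bound in every round. A single violation can make the regret of GBOSE linear (Section 5).

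We propose Robust Orthogonalized Semiparametric Ellipsoids (ROSE), whose only inputs are $T$ and $\delta$. Put
$$\beta=d+\log\frac{9\log T}{\delta},\qquad \Lambda=\log\Big(e+\frac T{d^2}\Big).$$
Let $s_t$ be the magnitude of confounder plus noise in round $t$, or the conditional $3/4$-quantile of that magnitude. With probability at least $1-\delta$, the regret of ROSE satisfies
$$R(T)=O\Bigg(d\beta+\min_{E\subseteq[T]}\Bigg\{|E|+\sqrt{d\beta\Lambda\sum_{t\notin E}s_t^2}\Bigg\}\Bigg).\tag{1}$$

Under the assumptions of Chowdhury et al., we may take $s_t=2$. Since also $R(T)\le2T$, this gives $O(\sqrt{d\beta\Lambda T})$. The order is never worse than theirs, and it is better by a factor of at least $\sqrt{\log T}$ when $\beta=O(d)$. The main gain, however, is that (1) holds with no restriction on the size of the disturbance.

Inequality (1) follows from a finer bound, Theorem 7, which also yields a gap-dependent guarantee. Theorem 9 gives a matching lower bound.

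## 2 Preliminaries

Fix $T\ge3$ and $\delta\in(0,1)$. In round $t$ the learner observes $b_{t,1},\dots,b_{t,N}\in\mathbb R^d$, chooses $a_t\in[N]$ and receives
$$r_t=b_{t,a_t}^\top\mu+w_t,\qquad w_t=v(t)+\varepsilon_t.$$
Here $\mu$ is unknown, $v(t)$ is the confounder and $\varepsilon_t$ is the noise. We call $w_t$ the *disturbance*.

Let $a_t^*$ maximize $b_{t,i}^\top\mu$. The *gap* of arm $i$ is $(b_{t,a_t^*}-b_{t,i})^\top\mu$, and $R(T)$ is the sum of the gaps of the played arms. Let $\Delta_t\ge0$ be the smallest gap among the arms other than $a_t^*$. We write $\|x\|_B^2=x^\top Bx$ and set $\operatorname{sgn}(0)=1$. The letter $C$ denotes absolute constants.

Our learner uses one fair sign $\xi_t\in\{\pm1\}$ per round.

**Assumption 1:** There is a filtration $(\mathcal F_t)$ such that the contexts of round $t$ are $\mathcal F_{t-1}$-measurable, $(w_t,\xi_t)$ is $\mathcal F_t$-measurable, and $\xi_t$ is independent of $\mathcal G_t=\sigma(\mathcal F_{t-1},w_t)$.

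This holds whenever an adaptive adversary fixes the contexts and the disturbance before the arm is drawn, as in Chowdhury et al. (2023). It also holds when every arm has its own i.i.d. noise variable.

**Assumption 2:** $\|\mu\|_2\le1$ and $\|b_{t,i}\|_2\le1$ for all $t,i$.

A *scale sequence* is any sequence of $\mathcal F_{t-1}$-measurable variables $s_t\ge0$ with
$$\mathbb P(|w_t|\le s_t\mid\mathcal F_{t-1})\ge3/4.$$
The learner does not know it. Conditional quantiles always form a scale sequence. The choice $s_t=|w_t|$ is allowed too, because Assumption 1 remains true when each $\mathcal F_{t-1}$ is replaced by $\mathcal G_t$.

For $P>0$, call $x\in[0,1]^T$ *$P$-admissible* if
$$\sum_{t:\,x_t\ge\alpha}\frac{x_t^2}{s_t^2}\le P\log\frac e\alpha\qquad\text{for all }\alpha\in(0,1].\tag{2}$$
In particular, $x_t=0$ when $s_t=0$. Define
$$\mathcal V_P(s)=\sup\Big\{\sum_tx_t:\ x\text{ is }P\text{-admissible}\Big\}.$$
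One can read $x_t$ as the regret of round $t$ and $x_t^2/s_t^2$ as the information that the round reveals. Condition (2) is then an information budget at each resolution $\alpha$.

The value $\mathcal V_P(s)$ does not depend on the order of the $s_t$. Multiplying $x$ by $\sqrt{d/\beta}$ shows that
$$\mathcal V_{d\beta}(s)\le\sqrt{\beta/d}\;\mathcal V_{d^2}(s).\tag{3}$$

## 3 Related Works

Greenewald et al. (2017) introduced action centering, and Kim and Paik (2019) gave a Thompson sampling method with regret $\tilde O(d^{3/2}\sqrt T)$. Both assume a bounded confounder.

The closest works are Krishnamurthy et al. (2018) and Chowdhury et al. (2023). The first combines arm filtering with the orthogonalized regression of Robinson (1988). The second shows that a fair coin between two distant surviving arms explores enough. We keep the filter and the coin, and replace the estimator and its confidence set.

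Kirschner and Krause (2021) reduce confounded rewards to dueling feedback, given a bound on the confounder or on its increments. Kim, Kim and Oh (2025) obtain $\tilde O(\sqrt{dT\log N})$ regret and gap-dependent bounds for a fixed arm set and a bounded confounder. Their results do not cover changing contexts.

Without confounding, Li, Wang and Zhou (2019) showed that a factor $\sqrt{\log T}$ is necessary, and Zhang (2022) attains $O(d\sqrt{T\log T})$ expected regret. Jin (2026) determines the dependence on $N$ for adaptive contexts up to logarithms, and it is smaller when there are few arms. Like Chowdhury et al., we study bounds that are uniform in $N$.

For bounded, centered noise of unknown variances $\sigma_t^2$, Zhao et al. (2023) obtain $\tilde O(d\sqrt{\sum_t\sigma_t^2}+d)$, and He and Gu (2025) match the leading term up to logarithms. Heavy tails have been treated under moment conditions (Shao et al., 2018; Wang et al., 2025) or symmetry (Zhong et al., 2021). None of these models allows a confounder. On the other hand, they can allow noise whose law depends on the arm, which Assumption 1 excludes, and the additive term of Zhao et al. is smaller than ours.

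Several of our tools are borrowed:

- Layered filtering comes from Auer (2002), and weighting by uncertainty appears in Zhao et al. (2023).
- Wang et al. (2025) use a clipped one-pass update.
- Our centering step is the online Newton step of Hazan et al. (2007), with the projection of Luo et al. (2016).
- Shrinking an ellipsoid in one direction while dilating it in all others is the pattern of the classical ellipsoid method. Discounting also appears in nonstationary bandits (Russac et al., 2019).

## 4 Proposed Method

We first describe ROSE and then prove its regret bound.

### 4.1 Algorithm

For $j\ge0$ let $L_j=3^j$ and $\alpha_j=e^{-L_j}$. Put $\alpha_{-1}=\alpha_{-2}=1$ and $\kappa_j=\alpha_{j-2}$. Let $J$ be the least $j$ with $L_j\ge\log T$. Direct calculation gives
$$\alpha_{j-1}\le\kappa_j^3,\qquad 9\log\frac1{\kappa_j}\le L_j\le9\log\frac e{\kappa_j},\qquad\sum_jL_j\kappa_j<9,\qquad J+1\le L_J\le3\log T.\tag{4}$$

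There are $J+1$ layers, each with its own variables $(\hat\mu,B,\nu,V,W,\tau)$. To *reset* a layer is to set $\hat\mu=\nu=0$, $B=I/4$, $V=I$ and $W=0$.

---

**Algorithm 1: ROSE**

**Input:** $T,\delta$. Reset each layer $j=0,\dots,J$ and set its $\tau^2=\kappa_j$.

**For** $t=1,\dots,T$:

1. Observe the contexts and set $\mathcal A=[N]$.

2. **Filter.** For $j=0,\dots,J$, use the variables of layer $j$ to compute, in this order,
$$k=\arg\max_{i\in\mathcal A}b_{t,i}^\top\hat\mu,\qquad \mathcal A\leftarrow\{i\in\mathcal A:(b_{t,k}-b_{t,i})^\top\hat\mu\le\|b_{t,k}-b_{t,i}\|_{B^{-1}}\},$$
$$l=\arg\max_{i\in\mathcal A}\|b_{t,k}-b_{t,i}\|_{B^{-1}},\qquad z=\tfrac12(b_{t,k}-b_{t,l}),\qquad U=\|z\|_{B^{-1}}.$$
Stop at the first $j$ with $U>\alpha_j$. That layer *owns* the round and performs steps 3–7. If there is no such layer, play the last $k$ and go to the next round.

3. Set $\bar b=\frac12(b_{t,k}+b_{t,l})$ and
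$$u=\min(U,\alpha_{j-1}),\quad h=\frac{2^8\tau U}{\sqrt u},\quad\rho=\frac{u}{2^{24}\beta\tau^2},\quad\gamma=\frac\rho{8d},\quad\eta=\frac u{\kappa_jh}.$$

4. Replace $\nu$ by its $\|\cdot\|_V$-projection onto $\{\nu':|\bar b^\top\nu'|\le1\}$.

5. **Sample.** Play $k$ if $\xi_t=1$ and $l$ otherwise. Observe $r_t$ and set
$$y=r_t-\bar b^\top\nu-\xi_tz^\top\hat\mu,\qquad G=\mathbf 1\{|y|\le h\},\qquad p=\eta\operatorname{sgn}(y)\,\bar b.$$

6. **Update.** Let $\psi$ clip its argument to $[-2h,2h]$. Replace the variables by
$$\hat\mu^+=\hat\mu+\rho\,\xi_t\psi(y)\frac{B^{-1}z}{U^2},\qquad B^+=(1-\gamma)\Big(B+\rho\big(G-\tfrac14\big)\frac{zz^\top}{U^2}\Big),$$
$$V^+=V+pp^\top,\qquad\nu^+=\nu+(V^+)^{-1}p,\qquad W^+=W+u.$$

7. If now $W\ge2^{31}d\beta L_j\tau^2$, double $\tau^2$ and reset the layer.

---

Since $zz^\top/U^2\preceq B$ and $\rho$ is small (see (6) below), $B$ remains positive definite. The projection has a closed form, and both inverses admit rank-one updates. A round therefore takes $O(Nd^2\log\log T)$ arithmetic operations, whereas GBOSE compares all pairs of arms.

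**The confidence ellipsoid.** A layer's confidence set is $\{\theta:\|\theta-\hat\mu\|_B\le1\}$. A small residual shrinks it along $z$, and a large residual widens it along $z$. The factor $1-\gamma$ dilates it slightly in every direction. These expansions absorb the random motion of $\hat\mu$, so the set is valid whatever the disturbances are.

**Centering the reward.** The direction $\bar b$ may be one in which $\hat\mu$ is inaccurate. The second estimate $\nu$ performs a weighted median regression, so that $y$ tends to be small when $w_t$ is small.

**Finding the scale.** The volume of the ellipsoid cannot decrease indefinitely. A layer that reaches the threshold in step 7 must therefore have met many large disturbances. We will build an admissible sequence from those rounds.

### 4.2 Proof

An *epoch* consists of the rounds that one layer owns from one reset up to the next, or up to time $T$. It is *complete* if it ends through step 7. Whether round $t$ belongs to the $n$-th epoch of layer $j$ is $\mathcal F_{t-1}$-measurable, as are all quantities in steps 2–4.

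We fix one epoch, write $L=L_j$ and $\kappa=\kappa_j$, and usually omit $t$. Sums run over the rounds of the epoch. From $u\le U$, $u\le\kappa^3$ and $\kappa\le\min(1,\tau^2)$, we obtain
$$2^{-8}h\ge\max(U,\tau\sqrt u),\qquad\eta\le\frac{\sqrt u}{2^8\kappa\tau}\le2^{-8},\tag{5}$$
$$\rho\le2^{-24},\qquad\frac{\rho h^2}{U^2}=\frac1{2^8\beta},\tag{6}$$
$$\sum u\le2^{32}d\beta L\tau^2,\qquad\sum\gamma\le32L.\tag{7}$$

With $\nu$ taken after step 4, define
$$Q=\|\mu-\hat\mu\|_B^2,\qquad f=\frac{z^\top(\mu-\hat\mu)}U,\qquad m=\bar b^\top(\mu-\nu).$$
Then $f^2\le Q$ and $|m|\le2$. The played context is $\bar b+\xi z$, so
$$y=w+m+\xi Uf.\tag{8}$$

We will use Ville's inequality: a nonnegative supermartingale $M$ ever reaches a level $c>0$ with probability at most $\mathbb EM_0/c$.

**Lemma 1.** In a round that starts with $Q\le1$, the value $Q^+=\|\mu-\hat\mu^+\|_{B^+}^2$ satisfies
$$\mathbb E\big[e^{4\beta Q^+}\mid\mathcal G_t\big]\le(1-\gamma)e^{4\beta Q}+\gamma e^\beta.$$

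*Proof.* The function $\psi$ is nondecreasing and 1-Lipschitz. Hence there are $\mathcal G_t$-measurable $\zeta\in[-2h,2h]$ and $\chi\in[0,1]$ with
$$\psi(w+m\pm Uf)=\zeta\pm\chi Uf.$$
We take $\chi=1$ if $f=0$. If $G=1$, both arguments have magnitude at most $h+2U\le2h$, so $\chi=1$. Thus $G\le\chi$ for either value of $\xi$.

Let $g=\rho\xi\psi(y)/U$. By (8), $g=\rho\chi f+\xi\rho\zeta/U$. Since $\hat\mu^+=\hat\mu+gB^{-1}z/U$, expanding the square gives
$$\frac{Q^+}{1-\gamma}=Q-2gf+g^2+\rho\big(G-\tfrac14\big)(f-g)^2.$$
Use $G(f-g)^2\le2\chi f^2+2g^2$ and $(f-g)^2\ge f^2/2-g^2$. The terms in $\chi f^2$ cancel. With $c=-2\rho\zeta f/U$, we are left with
$$\frac{Q^+}{1-\gamma}\le Q+\xi c-\frac{\rho f^2}8+2g^2.$$
By (6) and $\beta\ge d$,
$$2g^2\le\frac{8\rho^2h^2}{U^2}=\frac\rho{32\beta}\le\frac\gamma4,\qquad c^2\le\frac{16\rho^2h^2f^2}{U^2}=\frac{\rho f^2}{16\beta}.$$
Consequently
$$Q^+\le(1-\gamma)(Q+\xi c-2\beta c^2)+\gamma/4.$$

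The number $c$ is $\mathcal G_t$-measurable. For $\lambda=4\beta(1-\gamma)$, Assumption 1 gives
$$\mathbb E\big[e^{\lambda(\xi c-2\beta c^2)}\mid\mathcal G_t\big]\le e^{\lambda c^2(\lambda/2-2\beta)}\le1.$$
The expectation in the lemma is therefore at most $\exp((1-\gamma)4\beta Q+\gamma\beta)$. Convexity of the exponential finishes the proof. ∎

**Corollary 2.** With probability at least $1-33Le^{-3\beta}$, we have $Q\le1$ throughout the epoch.

*Proof.* Let $Q_t$ be the value of $Q$ after the epoch's rounds up to time $t$, ignoring the final reset. Thus $Q_0=\|\mu\|_2^2/4\le1/4$. Let $\Gamma_t$ be the sum of $\gamma$ over these rounds, and put
$$M_t=e^{4\beta Q_t}+e^\beta(32L-\Gamma_t).$$
Stop this process when $Q_t$ first exceeds 1. By Lemma 1 and (7), it is a nonnegative supermartingale with $M_0\le33Le^\beta$. Apply Ville's inequality at level $e^{4\beta}$. ∎

Corollary 2 uses no property of the size of $w_t$. We next convert it into a bound on the regret of one round.

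**Lemma 3.** Suppose that $Q\le1$ in every layer at the start of a round. If the round is owned, both $k$ and $l$ have gap at most $6u$. Otherwise the played arm has gap at most $6/T$.

*Proof.* Suppose that $a^*=a_t^*$ enters a layer. It survives, because
$$(b_k-b_{a^*})^\top\hat\mu\le(b_k-b_{a^*})^\top\mu+\|b_k-b_{a^*}\|_{B^{-1}}\le\|b_k-b_{a^*}\|_{B^{-1}}.$$
By induction, it survives every visited layer.

Every survivor $i$ has $\|b_k-b_i\|_{B^{-1}}\le2U$. The choice of $k$ then gives $(b_{a^*}-b_k)^\top\mu\le2U$, and the filter gives $(b_k-b_i)^\top\mu\le4U$. So every survivor has gap at most $6U$.

If layer $j\ge1$ owns the round, $k$ and $l$ also survived layer $j-1$, where $U\le\alpha_{j-1}$. If $j=0$, their gaps are at most $2\le6\alpha_{-1}$. This proves the first claim. The second follows from $\alpha_J\le1/T$. ∎

To measure the progress of both estimates, define
$$X=p^\top(\mu-\nu)=\eta m\operatorname{sgn}(y),\qquad Y=u\big(G-\tfrac12\big)+4\kappa(2X-X^2).$$

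**Lemma 4.** On every sample path, $\sum Y\le(6\cdot2^{24}+60)\,d\beta L\tau^2$.

*Proof.* Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log\frac{\det B^+}{\det B}=\log\big(1+\rho(G-\tfrac14)\big)+d\log(1-\gamma)\ge\rho\big(G-\tfrac38\big)-2\rho^2\ge\rho\big(G-\tfrac12\big).$$
Also, $\|z\|_2\le1$ and $U>e^{-L}$ imply
$$\operatorname{tr}B^+\le(1-\gamma)\operatorname{tr}B+\gamma\cdot8de^{2L}.$$
By induction $\operatorname{tr}B\le8de^{2L}$, so $\log\det(4B)\le d\log(32e^{2L})\le6dL$. Telescoping from $B=I/4$ gives
$$\sum u\big(G-\tfrac12\big)\le6\cdot2^{24}d\beta L\tau^2.\tag{9}$$

For the second estimate, expanding the square gives
$$\|\mu-\nu^+\|_{V^+}^2=\|\mu-\nu\|_V^2-(2X-X^2)+\|p\|_{(V^+)^{-1}}^2.$$
The last term equals $1-\det V/\det V^+$, which is at most $\log(\det V^+/\det V)$. Step 4 projects onto a convex set containing $\mu$, so it does not increase $\|\mu-\nu\|_V$. By (5) and (7), $\sum\eta^2\le2^{16}d\beta L/\kappa^2$. Telescoping and using (4),
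$$\sum(2X-X^2)\le1+d\log\Big(1+\frac{2^{16}\beta L}{\kappa^2}\Big)\le1+d(12+\beta L+L)\le15d\beta L.$$
Multiply by $4\kappa\le4\tau^2$ and add (9). ∎

Call a round *loud* if $s>2^{-8}h$ and *quiet* otherwise. Define the $\mathcal F_{t-1}$-measurable quantities
$$\phi=\min\Big(\kappa,\frac{s^2}{\tau^2}\Big)\mathbf 1\{\text{loud}\},\qquad a=\frac{u|m|}h=\kappa|X|,\qquad q=\frac u8+\frac a2.$$
By (5), a loud round has $s>U$ and $\phi\ge u$.

**Lemma 5.** In a round that starts with $Q\le1$,
$$|Y|\le\min(\kappa,18q),\qquad\mathbb E[Y\mid\mathcal F_{t-1}]\ge q-\phi.$$

*Proof.* By (5), $|X|\le2^{-7}$, so $a\le2^{-7}\kappa$. Hence $|Y|\le u/2+9a\le\min(\kappa,18q)$.

All expectations below are conditional on $\mathcal F_{t-1}$. If $|m|>s+U$, then (8) shows that $\operatorname{sgn}(y)=\operatorname{sgn}(m)$ whenever $|w|\le s$. This has probability at least $3/4$, so $\kappa\mathbb EX\ge a/2$. In all cases $\kappa X\ge-a$ and $\kappa X^2\le a/2$. Therefore
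$$4\kappa\,\mathbb E[2X-X^2]\ge2a-12a\,\mathbf 1\{|m|\le s+U\}.\tag{10}$$

*Quiet rounds.* Here $s+U\le2^{-7}h$, so the right side of (10) is at least $2a-u/8$. If $|m|\le h/2$, then $|w|\le s$ implies $G=1$, and so $\mathbb E[u(G-\frac12)]\ge u/4$. If $|m|>h/2$, then $a>u/2$ and $u(G-\frac12)\ge-u/2$. In both cases
$$\mathbb E\big[u(G-\tfrac12)\big]\ge u/4-3a/2.$$
Adding the two bounds gives $\mathbb EY\ge q$.

*Loud rounds.* If $|m|\le s+U$, then $|m|\le2s$, and (5) gives
$$a\le\frac{2su}{h}\le\frac{s\sqrt u}{2^7\tau}\le\frac{s^2}{2^7\tau^2}.$$
Together with $a\le2^{-7}\kappa$, this yields $a\le2^{-7}\phi$. Thus (10) and $u\le\phi$ imply
$$\mathbb EY\ge-u/2+2a-\phi/8\ge q-\phi.\qquad∎$$

**Proposition 6.** With probability at least $1-\delta$, we have $Q\le1$ in all layers at all times, and every complete epoch satisfies
$$\sum\phi\ge d\beta L\tau^2.$$

*Proof.* Fix an epoch. Lemma 5 gives $Y^2\le18\kappa q$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each round that starts with $Q\le1$ satisfies
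$$\mathbb E\Big[\exp\Big(\frac{q/2-\phi-Y}{36\kappa}\Big)\,\Big|\,\mathcal F_{t-1}\Big]\le1.$$
Apply Ville's inequality to the product over these rounds, and combine it with Corollary 2. Outside an event of probability $34Le^{-3\beta}$, we have $Q\le1$ throughout the epoch and
$$\tfrac1{16}\sum u\le\tfrac12\sum q\le\sum Y+\sum\phi+108\kappa\beta.$$
In a complete epoch, the left side is at least $8\cdot2^{24}d\beta L\tau^2$. Lemma 4 then gives $\sum\phi\ge(2^{25}-168)d\beta L\tau^2$, which is more than required.

It remains to count epochs. Since $u\le\kappa$, an epoch with $\tau^2=2^n\kappa$ can be complete only if $2^{31+n}\le T$. Each layer therefore starts at most $3\log T$ epochs. By (4), the total failure probability is at most
$$34(3\log T)^3e^{-3\beta}=\tfrac{34}{27}e^{-3d}\delta^3\le\delta.\qquad∎$$

We can now prove the main result.

**Theorem 7.** Let Assumptions 1 and 2 hold, and let $s$ be any scale sequence. With probability at least $1-\delta$, ROSE satisfies
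$$R(T)\le C\big(d\beta+\mathcal V_{d\beta}(s)\big).$$
More precisely, on this event $R(T)\le C(d\beta+\sum_tx_t)$ for a $d\beta$-admissible $x$ whose nonzero entries satisfy $x_t\ge\Delta_t/36$.

*Proof.* Work on the event of Proposition 6 and write $P=d\beta$. Let $\mathcal J$ be the set of layers that have a complete epoch. For $j\in\mathcal J$, let $\tau_j$ be the value of $\tau$ in the last complete epoch.

The values of $\tau^2$ used by such a layer sum to at most $4\tau_j^2$. Every other layer uses only $\tau^2=\kappa_j$. Hence Lemma 3, (7) and (4) give
$$R(T)\le6+6\cdot2^{32}\Big(9P+4\sum_{j\in\mathcal J}PL_j\tau_j^2\Big).\tag{11}$$

For each $j\in\mathcal J$, collect loud rounds from its last complete epoch until the sum of their $\phi_t$ first reaches $PL_j\tau_j^2$. Proposition 6 makes this possible. Since $\phi_t\le\kappa_j\le\tau_j^2$, the resulting set $S_j$ satisfies
$$PL_j\tau_j^2\le\sum_{t\in S_j}\phi_t\le2PL_j\tau_j^2.$$
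These sets are disjoint. Put $x_t=\phi_t/6$ on their union and $x_t=0$ elsewhere. By (11), $R(T)\le C(P+\sum_tx_t)$.

To check admissibility, use $\phi_t\le s_t^2/\tau_j^2$ to get
$$\sum_{t\in S_j}\frac{x_t^2}{s_t^2}\le\frac1{36\tau_j^2}\sum_{t\in S_j}\phi_t\le\frac{PL_j}{18}.$$
Fix $\alpha\in(0,1]$. If $S_j$ contains a round with $x_t\ge\alpha$, then $\kappa_j\ge\alpha$, and (4) gives $L_j\le9\log(e/\alpha)$. These $L_j$ are distinct powers of 3, so they sum to at most $13.5\log(e/\alpha)$. This proves (2).

Finally, an owned round has $U>0$ and hence $k\ne l$. Lemma 3 gives $\Delta_t\le6u_t$. In a loud round $u_t\le\phi_t$, so every nonzero $x_t$ is at least $\Delta_t/36$. ∎

**Corollary 8.** On the event of Theorem 7, the following hold simultaneously for all $E\subseteq[T]$.

(a) $R(T)\le C\Big(d\beta+|E|+\sqrt{d\beta\Lambda\sum_{t\notin E}s_t^2}\Big)$.

(b) If $s_t\le\sigma$ and $\Delta_t\ge\Delta$ for all $t\notin E$, where $\Delta\in(0,1]$, then
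$$R(T)\le C\Big(d\beta+|E|+\frac{d\beta\sigma^2}\Delta\log\frac e\Delta\Big).$$

*Proof.* The rounds in $E$ contribute at most $|E|$ to $\sum_tx_t$.

For (a), take $\alpha=e^{-\Lambda}$. The entries below $\alpha$ contribute at most $\alpha T\le d^2$. By Cauchy–Schwarz and (2), the remaining entries contribute at most $(2d\beta\Lambda\sum_{t\notin E}s_t^2)^{1/2}$.

For (b), each nonzero entry outside $E$ satisfies $x_t\le(36\sigma^2/\Delta)\,x_t^2/s_t^2$. Apply (2) with $\alpha=\Delta/36$. ∎

The bound in (b) depends on $T$ only through the $\log\log T$ in $\beta$. Our last result shows that $\mathcal V$ is the right measure of difficulty. Its proof is in the Supplementary Materials.

**Theorem 9.** Let $d\ge2$, $N=2^{d-1}$ and $s_1\ge\dots\ge s_T>0$. For every algorithm, even one that knows $s$, there is an instance satisfying Assumption 2, with independent, centered, action-independent disturbances $|w_t|\le s_t$, on which
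$$\mathbb P\Big(R(T)\ge\frac{\mathcal V_{d^2}(s)-2}{200}\Big)\ge\frac17.$$

By (3), Theorems 7 and 9 match up to a factor $C\sqrt{\beta/d}$ and an additive $Cd\beta$. For fixed $\delta<1/7$ and $d\ge\log\log T$, these are $O(1)$ and $O(d^2)$. Up to these terms, unknown scales with arbitrary bias and arbitrary tails are no harder than the same scales, in their worst order, with known bounds and centered noise.

For $s_t\equiv1$ and $n=T/d^2\ge1$, consider the constant sequence $x_t=\frac12\sqrt{\log(en)/n}$. It is $d^2$-admissible because $x_t\le n^{-1/4}$. Hence $\mathcal V_{d^2}(s)\ge\frac d2\sqrt{T\log(eT/d^2)}$, and the logarithm in (1) is necessary already under the assumptions of Chowdhury et al.

## 5 Examples

We report no simulations, since the constants in Algorithm 1 were chosen to simplify the proof and are too conservative for practice. Instead we evaluate the guarantee on several disturbances.

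One outlier is enough to defeat GBOSE. Take $d=1$, $\mu=1$, contexts $\pm1$ and a sufficiently large $w_1>0$. With probability $1/2$, GBOSE first plays $-1$. Its estimate becomes so negative that the filter discards $+1$. All later centered features are zero, so the estimate never recovers and the regret is $2T$. With $w_t=0$ for $t>1$, the regret of ROSE is $O(\beta)$.

Table 1 lists consequences of Corollary 8(a). The same algorithm is used in every row.

| Disturbance | Order of regret |
|---|---|
| $\lvert v(t)\rvert\le1$ and i.i.d. noise of any law, where $\lvert\varepsilon_t\rvert$ has $3/4$-quantile $\sigma$ | $(1+\sigma)\sqrt{DT}$ |
| $\lvert w_t\rvert\le\sigma$ with conditional probability $3/4$, arbitrary otherwise | $\sigma\sqrt{DT}$ |
| $\lvert w_t\rvert\le\sigma$ except in $K$ adversarially chosen rounds | $\sigma\sqrt{DT}+K$ |
| Any sequence with $\sum_t\lvert w_t\rvert^p\le T$, $0<p\le2$ | $D^{p/(p+2)}T^{2/(p+2)}$ |

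*Table 1: Here $D=d\beta\Lambda$, and the additive $d\beta$ is omitted. The last row takes $s_t=|w_t|$ and $E=\{t:|w_t|^{p+2}>T/D\}$.*

Chowdhury et al. simulate Gaussian noise with three confounders. The first row covers the two bounded ones. The remaining one, $v(t)=\log_2(t+1)\sin^2(0.0005t)+t^{1/4}$, has scales $O(t^{1/4})$, so ROSE has regret $\tilde O(dT^{3/4})$.

Differencing, as in Kirschner and Krause (2021), does better for such a drift. Run ROSE on the contexts $(b_{t,i}-b_{t-1,a_{t-1}})/2$ and rewards $(r_t-r_{t-1})/2$, with all round-zero quantities equal to zero. Both assumptions still hold, and all gaps are halved. Theorem 7 then applies with $s_t=|w_t-w_{t-1}|/2$ and gives $\tilde O(d\sqrt T)$ in this example.

## 6 Conclusion

Semiparametric contextual bandits need no assumption on the size of the disturbance. A fair coin, a clipped update and an ellipsoid that may expand give valid confidence sets, and the regret adapts to the unknown scale of each round. We have not determined whether the additive $d\beta$ or the $\log\log T$ in $\beta$ is necessary, nor the best scale-dependent rate when there are few arms.

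## Supplementary Materials

### Proof of Theorem 9

We combine Assouad's method with the idea of revealing the parameter one digit at a time, which is due to Li, Wang and Zhou (2019).

**Stages.** Take a $d^2$-admissible $x$ with $\sum_tx_t\ge\mathcal V_{d^2}(s)-0.4$. Since $1/s_t^2$ is nondecreasing, the rearrangement inequality shows that sorting $x$ in nonincreasing order preserves (2). Assume that it is so sorted.

By (2), the $i$-th round with $x_t>ds_t$ has $x_t\le e^{1-i}$. Such rounds therefore contribute less than $1.6$ in total. Let $S=\{t:0<x_t\le ds_t\}$ and $\Sigma=\sum_{t\in S}x_t$. Then $\Sigma\ge\mathcal V_{d^2}(s)-2$, and we may assume that $S$ is nonempty.

For $t\in S$, define
$$\iota_t=\frac{x_t^2}{d^2s_t^2}\in(0,1],\qquad k_t=\Big\lceil\sum_{r\in S,\,r\le t}\iota_r\Big\rceil.$$
We call $k_t$ the stage of round $t$. The $\iota_t$ of one stage sum to at most 2. Condition (2) with $\alpha=x_t$ gives $x_te^{k_t}\le e^2$.

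**Instances.** Let $n=d-1$. Draw independent fair signs $\omega_{i,k}$ for $i\in[n]$ and $1\le k\le\max_tk_t$. Set
$$\vartheta_i=\sum_k\omega_{i,k}e^{-k},\qquad\vartheta_i^{<k}=\sum_{k'<k}\omega_{i,k'}e^{-k'},\qquad\mu=\frac1{\sqrt2}\Big(\frac\vartheta{\sqrt n},1\Big).$$
Outside $S$, all contexts are zero. For $t\in S$, index the arms by $a\in\{\pm1\}^n$ and put
$$b_{t,a}=\frac{\sqrt2\,x_te^{k_t}}{20}\Big(\frac a{\sqrt n},-\frac{a^\top\vartheta^{<k_t}}n\Big).$$
Then $\|\mu\|_2\le1$, $\|b_{t,a}\|_2\le e^2/10<1$, and
$$b_{t,a}^\top\mu=\frac{x_te^{k_t}}{20n}\,a^\top(\vartheta-\vartheta^{<k_t}).$$

For every $k$ we have $e^k\omega_{i,k}(\vartheta_i-\vartheta_i^{<k})\ge1-\frac1{e-1}>0.4$. Let $F_t$ be the fraction of coordinates $i$ in which the played arm differs from $\omega_{i,k_t}$. The regret of round $t$ is then at least $x_tF_t/25$.

Draw the $w_t$ independently with densities $\pi_t(w)=s_t^{-1}\cos^2(\pi w/(2s_t))$ on $[-s_t,s_t]$. The function $\sqrt{\pi_t}$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/(4s_t^2)$. Hence a shift by $c$ has Hellinger affinity
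$$\int\sqrt{\pi_t(w)\pi_t(w-c)}\,dw=1-\tfrac12\big\|\sqrt{\pi_t}-\sqrt{\pi_t(\cdot-c)}\big\|_{L^2}^2\ge1-\frac{\pi^2c^2}{8s_t^2}.$$

**Testing one sign.** Fix all signs except $\omega_{i,k}$. Until the end of stage $k$, the contexts do not depend on this sign. Flipping it changes the mean of any arm in a round $t\in S$ with $k_t\le k$ by at most $x_te^{k_t-k}/(5d)$.

This bound is uniform over histories. Integrating backward one round at a time, the affinity between the two laws of the history through stage $k$ is at least
$$\prod_{t\in S:\,k_t\le k}\Big(1-\frac{\pi^2}{200}e^{2(k_t-k)}\iota_t\Big)\ge1-\frac{\pi^2}{200}\cdot\frac2{1-e^{-2}}\ge\frac78.$$
Their total variation distance is thus at most $\sqrt{1-(7/8)^2}<1/2$. So in each round of stage $k$, coordinate $i$ of the played arm differs from $\omega_{i,k}$ with probability at least $1/4$. Averaging over $i$ gives $\mathbb EF_t\ge1/4$.

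**Conclusion.** The variable $Z=\sum_{t\in S}x_tF_t$ lies in $[0,\Sigma]$ and has mean at least $\Sigma/4$. Hence $\mathbb P(Z\ge\Sigma/8)\ge1/7$, and on this event $R(T)\ge\Sigma/200$. The probability is an average over the signs, so the same bound holds for some fixed choice of them. ∎
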